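# THE VALUE OF UNLABELLED DEPENDENCE IN SPARSE DETECTION AND CLASSIFICATION FROM SMALL SAMPLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Higher criticism tolerates weak dependence but makes no use of it, whereas known correlation can strictly lower the sparse detection boundary. We ask what survives of that gain when the noise distribution is known only up to a relabelling of its $p$ components. For Gaussian noise whose correlation matrix has eigenvalues bounded away from zero and bounded above by $p^{o(1)}$, nothing survives until the sample size reaches a constant multiple of $\log p$: for every such matrix the boundary is exactly that for white noise. For fixed sample sizes we prove a counterpart in classification. It covers weakly dependent noise with a Gaussian measurement error and unimodal, light-tailed marginals that may vary among components. When the sparse mean differences have a common sign, one classifier that knows neither the marginals nor the dependence attains the lower bound, up to subpolynomial factors. Finally, for samples of size $o(\log p)$, we find the lowest boundary that nearly singular, weakly dependent Gaussian noise can produce.

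KEYWORDS. Classification, detection boundary, higher criticism, invariance, permutation mixture, sparsity, unpredictable path, weak dependence.

SHORT TITLE. Unlabelled dependence.

## 1 Introduction

Delaigle and Hall (2009) showed that the higher-criticism methods of Donoho and Jin (2004) remain effective, in testing and in classification, when sample size is fixed and vector components are weakly dependent. The statistic is then governed by the marginal distributions alone. Their results are guarantees for one method, and do not say whether another method could do better by using the dependence. Hall and Jin (2010) showed that it can, if the correlation matrix is known. For regular stationary Gaussian noise the detection boundary is divided by the limiting diagonal entry of the inverse correlation matrix.

Using dependence in this way requires knowing which components are related. Delaigle and Hall point out that, in genomic problems, relatedness often has little to do with position in the vector. We therefore consider a statistician who is told the entire joint distribution of the noise, except for the labelling of the components. We show that, for small samples and well-conditioned, weakly dependent noise, this statistician has the same detection boundary as one who ignores the dependence. The conclusion holds for each individual noise distribution. In contrast, a minimax bound over a class containing white noise shows only that one member of the class is difficult.

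Once labels are removed, the data form a cloud of $p$ points. The null distribution of the cloud is a mixture over $p!$ permutations, so the usual second-moment calculation has no tractable denominator. Instead we construct another explanation of the same cloud. A point displaced by the signal is credited to a component that could have produced it without a signal. That component's own point is passed to a third, and so on, until the chain reaches the vacancy left by the signal. We bound the statistical cost of all these exchanges by the energy of the resulting flow.

The boundary for white noise is due to Ingster (1997) and Donoho and Jin (2004); Cai and Wu (2014) treated general independent mixtures through Hellinger distance. Attainability under unknown distributions or dependence was studied by Delaigle, Hall and Jin (2011), Zhong, Chen and Xu (2013) and Arias-Castro and Wang (2017). Fan, Jin and Yao (2013) and Chen, Li and Zhong (2014) obtained gains from estimated precision matrices, using samples much larger than $\log p$. Kotekal and Gao (2021) found minimax rates under known, strong correlation. Small-sample classification boundaries for independent components were given by Hall, Pittelkow and Ghosh (2008) and Ingster, Pouet and Tsybakov (2009). The lower bounds we know for an individual correlation matrix treat it as known, and so cannot exclude the Hall–Jin gain.

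Our technique has several antecedents. Permutation mixtures go back to Hannan and Robbins (1955), and occur in the broken-sample problem (Bai and Hsing, 2005; Gong, Wu and Xu, 2026). The closest result is Theorem 1.6 of Han and Niles-Weed (2024), which compares mixtures differing in one component, with a bound exponential in a $\chi^2$ capacity. Here polynomially many components differ, and the capacity can be polynomially large. Extracting a common uniform part from different distributions is the "blanket" device of Balle *et al.* (2019). Hiding a defect by shifting points along a random path was used by Peres and Sly (2014) for perturbed lattices. The paths in our appendix follow Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998).

There are three main theorems. Theorem 3.1 gives the exact boundary for every well-conditioned Gaussian noise when $n\le\alpha\log p$, and Proposition 4.1 shows that the order $\log p$ cannot be increased. Theorem 3.2 gives matching upper and lower bounds for fixed-sample classification, under one-signed shifts and unknown, unimodal marginals. Theorem 3.3 determines how much near-singular Gaussian correlation can help when $n=o(\log p)$. Proofs of the theorems are in section 5 and the appendix.

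## 2 Methodology

### 2.1 Signal detection

Throughout, $L=\log p$, $\beta\in(\frac12,1)$ is fixed, $\epsilon=p^{-\beta}$, and $B_1,\dots,B_p$ are independent Bernoulli$(\epsilon)$ variables, independent of the noise.

We observe $n$ independent $\mathrm N(\mu,\Sigma)$ vectors, where $\Sigma$ is a $p\times p$ correlation matrix. Under $H_0$, $\mu=0$. Under $H_1$, $n^{1/2}\mu_j=B_j\nu$, where $\nu=(2rL)^{1/2}$ and $r>0$. After an orthogonal transformation of the rows, the columns of the data matrix are
$$V_j=\xi_j\ \text{ under }H_0,\qquad V_j=\xi_j+B_j\nu e_1\ \text{ under }H_1. \tag{2.1}$$
Here $e_1$ is the first unit vector in $\mathbb R^n$, and the rows of $(\xi_1,\dots,\xi_p)$ are independent $\mathrm N(0,\Sigma)$.

The white-noise boundary is
$$\rho(\beta)=\begin{cases}\beta-\frac12&\text{if }\beta\le\frac34,\\(1-\sqrt{1-\beta})^2&\text{if }\beta>\frac34.\end{cases}$$
Put $S(x)=1-\beta-(x-\sqrt r)_+^2$, which vanishes at $x_+=\sqrt r+\sqrt{1-\beta}$. Elementary calculation shows that
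$$\Delta(r)\equiv\max_{x\ge0}\big\{S(x)-\tfrac12(1-x^2)_+\big\} \tag{2.2}$$
is nondecreasing in $r$ and has the sign of $r-\rho(\beta)$.

Let $N(u)$ count the columns whose first coordinate $V_{j1}$ exceeds $u$, and let $\bar\Phi=1-\Phi$ be the standard normal tail. We use higher criticism in a variance-stabilised form,
$$\mathrm{hc}=\max_{u=0,1,\dots,\lfloor L\rfloor}\big[N(u)^{1/2}-\{p\bar\Phi(u)\}^{1/2}\big].$$

### 2.2 Unlabelled dependence

The *cloud* is the unordered collection $\{V_1,\dots,V_p\}$. A procedure is *invariant* if it depends on the data only through the cloud. It may depend in any way on $\Sigma$, $\beta$ and $r$. Two clouds are *indistinguishable* if the total variation distance between their laws tends to zero as $p\to\infty$.

Lower bounds for invariant tests apply to all tests when the labelling is unknown. Indeed, the error probabilities of a test, averaged over all relabellings of $\Sigma$, are those of the invariant test that first shuffles the columns. If the clouds under $H_0$ and $H_1$ are indistinguishable, then every test has errors summing to at least $1-o(1)$ for some relabelling of $\Sigma$.

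### 2.3 A classifier for unknown distributions

We observe $X_1,\dots,X_{n_X}$ from a population $\Pi_X$, $Y_1,\dots,Y_{n_Y}$ from $\Pi_Y$, and $Z$ from one of the two. Stack these $d=n_X+n_Y+1$ vectors as rows. In this problem $V_j$ denotes the $j$th column *centred at its own average*, and the cloud consists of these centred columns. An invariant classifier is thus unaffected by relabelling components, or by adding the same vector to all observations.

The *type* of a column records the ordering of its $d$ entries, and the integer parts of $L$ times the $d-1$ gaps between successive ordered entries. Permutations of the rows act on types. Let $N(t)$ be the number of columns of type $t$. For $W=X$ or $Y$, let $\pi_W$ interchange the rows $Z$ and $W_1$, and define
$$\mathrm{hc}_W=\max_t\big|N(t)^{1/2}-N(\pi_Wt)^{1/2}\big|. \tag{2.3}$$
Assign $Z$ to $\Pi_X$ if $\mathrm{hc}_X\le\mathrm{hc}_Y$, and to $\Pi_Y$ otherwise. If $Z$ is from $\Pi_W$ then the two counts in (2.3) have exactly the same mean, so no distribution approximation is required.

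## 3 Theoretical properties

### 3.1 Well-conditioned Gaussian noise

**Condition A**

(A1) The largest eigenvalue of $\Sigma$ is at most $\kappa=p^{o(1)}$.

(A2) The smallest eigenvalue of $\Sigma$ is at least $\sigma^2$.

**Theorem 3.1.** *Fix $\beta\in(\frac12,1)$ and $\sigma\in(0,1)$. There exists $\alpha=\alpha(\beta,\sigma)>0$ such that the following hold for every sequence of correlation matrices satisfying Condition A, whenever $1\le n\le\alpha\log p$.*

(i) *If $r<\rho(\beta)$ then the clouds under $H_0$ and $H_1$ are indistinguishable.*

(ii) *If $r>\rho(\beta)$ then the test that rejects when $\mathrm{hc}>(\kappa L)^{1/2}$ has both error probabilities tending to zero.*

Part (ii) is essentially known, and the new assertion is (i). Since $\alpha$ does not depend on $r$, the boundary does not move at all over this range of sample sizes. No sparsity, bandedness or stationarity of $\Sigma$ is assumed.

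For example, take a first-order autoregression with coefficient $0.8$. With the ordering known, the boundary of Hall and Jin (2010) is $\frac{9}{41}\rho(\beta)$. With the ordering unknown and $n\le\alpha\log p$, it is $\rho(\beta)$.

### 3.2 Unknown distributions and classification

Call random elements $\eta_1,\dots,\eta_p$ *$\kappa$-decoupled*, where $\kappa\ge1$, if for all nonnegative measurable $f_j$,
$$E\prod_jf_j(\eta_j)\le\prod_j\{Ef_j(\eta_j)^\kappa\}^{1/\kappa}. \tag{3.1}$$
By Hölder's inequality this holds if the indices can be split into $\kappa$ groups of independent variables, as for a $(\kappa-1)$-dependent sequence. It holds for a Gaussian vector whose correlation matrix has largest eigenvalue at most $\kappa$, by Theorem 1(i) of Chen, Dafnis and Paouris (2015). By Fubini's theorem it is preserved when independent $\kappa$-decoupled families are joined componentwise.

**Condition B**

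(B1) The sample sizes $n_X,n_Y\ge1$ are fixed. An observation from $\Pi_W$ equals $\mu_W$ plus an independent copy of $\eta+\sigma\zeta$. Here $\sigma>0$ is fixed, $\zeta$ is $\mathrm N(0,I_p)$ and independent of $\eta$, and the components of $\eta$ are $\kappa$-decoupled with $\kappa=p^{o(1)}$.

(B2) Each component of $\eta+\sigma\zeta$ has a unimodal density. These densities may be skewed, and may vary with $j$ and $p$.

(B3) The vector $\mu_X$ is arbitrary, and $\mu_{Yj}=\mu_{Xj}+B_j\nu_j$. The $\nu_j$ are independent of one another and of everything else, with a common law $G=G_p$.

(B4) For some $R=p^{o(1)}$, $G$ is supported on $[0,R]$ and $\max_jP(|\eta_j|>R)\le p^{-2}$.

The tail bound in (B4) holds if moments of each order are bounded uniformly in $j$ and $p$.

Centred columns lie in a Euclidean space of dimension $d-1$. Let $b$ be the sum over $j$ of their densities when $\mu_Y=\mu_X$. When $Z$ is from $\Pi_W$, let $w_W$ be the centred indicator vector of the rows drawn from $\Pi_Y$. Put
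$$s_W(v)=\epsilon\int b(v-x w_W)\,G(dx),\qquad H_W=\int\frac{s_W^2}{b+s_W}.$$
Up to constant factors and a polynomially small term, $H_W$ is $p$ times the squared Hellinger distance between the pooled column laws with and without signal. It involves only marginal distributions.

**Theorem 3.2.** *Assume Condition B, let $Z$ be from $\Pi_W$, and fix $\delta>0$.*

(i) *If $H_W\ge p^{\delta}$ for all large $p$, then the classifier in section 2.3 is correct with probability tending to 1.*

(ii) *If $H_W\le p^{-\delta}$ for all large $p$, then the cloud is indistinguishable from that obtained when $\mu_Y=\mu_X$.*

*In particular, if $\max(H_X,H_Y)\le p^{-\delta}$ then the two error probabilities of any invariant classifier sum to $1-o(1)$, even if it is constructed from $G$ and the joint law of the noise.*

Remark 3.1: *Balanced samples.* If $n_X=n_Y$ and the marginals are symmetric then $H_X=H_Y$, and this one number determines whether classification is possible.

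Remark 3.2: *Normal marginals.* Let the marginals be standard normal and let $\nu_j=(2wL)^{1/2}$. If $m$ of the $d$ vectors come from $\Pi_Y$ then $|w_W|^2=m(d-m)/d$. By (2.2), $H_W$ is polynomially large or small according as $wm(d-m)/d$ is above or below $\rho(\beta)$. For $n_X=n_Y=n$ the multiplier of $w$ is $n(n+1)/(2n+1)$. The differences $Z_j-\bar W_{\cdot j}$ used by Delaigle and Hall (2009) give only $n/(n+1)$. The benefit of pooling $Z$ with the training data was found, for independent Gaussian noise, by Ingster, Pouet and Tsybakov (2009).

### 3.3 Nearly singular dependence

We return to (2.1) and allow $\sigma$ in (A2) to depend on $p$.

**Condition C**

(C1) $n=o(L)$.

(C2) $0<\sigma<1$, $\ L^{-1}\log(1/\sigma)\to\tau\in[0,\frac12)$ and $nL^{-1}\log(1/\sigma)\to a\in[0,1)$.

Define
$$\rho_\tau(\beta)=\begin{cases}(\beta-\frac12-\tau)_+&\text{if }\beta\le\frac34+\frac12\tau,\\(\sqrt{1-2\tau}-\sqrt{1-\beta})^2&\text{otherwise,}\end{cases}$$
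$$\rho^*=\min\big\{\rho_\tau(\beta),\ (\sqrt{1-a}-\sqrt{1-\beta})_+^2\big\}.$$

**Theorem 3.3.** *Assume Condition C.*

(i) *If $0<r<\rho^*$ then, for every sequence of correlation matrices satisfying Condition A, the clouds under $H_0$ and $H_1$ are indistinguishable.*

(ii) *Let $p$ be even, and let $\Sigma$ consist of $2\times2$ diagonal blocks with correlation $-(1-\sigma^2)$, so that Condition A holds. If $r>\rho^*$ then some invariant test has both error probabilities tending to zero.*

The two terms in $\rho^*$ reflect two ways of using dependence without labels. Smooth counts can fluctuate less than they would under independence, which gives $\rho_\tau$. Also, a point in a thinly populated region can be seen to have lost its partner, which gives the second term. For fixed $n$ we have $a=n\tau$, so any gain requires polynomially small eigenvalues.

## 4 Further results

### 4.1 The order $\log p$ is sharp

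**Proposition 4.1.** *Let $p$ be even, and let $\Sigma$ consist of $2\times2$ blocks with fixed correlation $\varrho\in(0,1)$. There is $C=C(\varrho)$ such that, if $n\ge C\log p$ and $r>(1-\varrho^2)\rho(\beta)$, some invariant test has both error probabilities tending to zero.*

*Proof.* Coordinates $2,\dots,n$ in (2.1) are pure noise. By Bernstein's inequality their average cross-products estimate all entries of $\Sigma$ to within $\varrho/3$, with probability tending to 1, if $C$ is large. This identifies the partner $j^*$ of each $j$.

Apply hc to the Hall–Jin innovations $(V_{j1}-\varrho V_{j^*1})/(1-\varrho^2)^{1/2}$. They are 2-decoupled, and standard normal under $H_0$. Under $H_1$ the expected number exceeding $u$ is at least
$$(1-2\epsilon)p\bar\Phi(u)+\epsilon(1-\epsilon)p\,\bar\Phi\{u-\nu(1-\varrho^2)^{-1/2}\}.$$
The factor $1-2\epsilon$ changes the square root by $O(\epsilon p^{1/2})=o(1)$. The proof of Theorem 3.1(ii) therefore applies with $r/(1-\varrho^2)$ in place of $r$. ∎

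### 4.2 Growing samples in classification, and remaining questions

With Gaussian noise and shifts of a common size, centring and rotating the columns reduces the two-sample and classification problems to (2.1), with one row fewer than the total number of vectors. The lower bounds in Theorems 3.1 and 3.3 therefore cover those problems too.

We have not found the largest possible $\alpha$ in Theorem 3.1, or the boundary between that value and the constant in Proposition 4.1. Strong dependence, for which (A1) fails, is also outside our results.

## 5 Technical arguments

We write "whp" for "with probability tending to 1." Inequalities are asserted for all sufficiently large $p$. If $\zeta$ is $\mathrm N(0,I_k)$ and $\mathcal B_x$ is a ball of radius $x$ in $\mathbb R^k$, then
$$P(|\zeta|>\sqrt k+x)\le e^{-x^2/2},\qquad \mathrm{vol}(\mathcal B_x)\le(2\pi ex^2/k)^{k/2}. \tag{5.1}$$

### 5.1. Concentration

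**Lemma 5.1.** *Let $\eta_1,\dots,\eta_p$ be $\kappa$-decoupled, let $0\le g_j\le K$, and put $U=\sum_jg_j(\eta_j)$. Then $\mathrm{var}\,U\le\kappa\sum_j\mathrm{var}\,g_j(\eta_j)$, and*
$$P\{|U^{1/2}-(EU)^{1/2}|\ge x\}\le2\exp\{-x^2/(\kappa K)\}.$$

*Proof.* By (3.1), $\log Ee^{tU}\le\kappa^{-1}\sum_j\log Ee^{\kappa tg_j}$ for real $t$. The two sides agree to first order at $t=0$, and comparing second-order terms gives the variance bound.

By convexity the right-hand side is at most $(EU)(e^{\kappa Kt}-1)/(\kappa K)$. Take $e^{\kappa Kt}=(y/EU)^{1/2}$ and use $\log z\ge1-z^{-1}$. Markov's inequality then bounds the probability that $U$ lies beyond $y$, on the side away from $EU$, by $\exp[-\{y^{1/2}-(EU)^{1/2}\}^2/(\kappa K)]$. ∎

### 5.2. Relabelling along routes

Let $1\le k\le L$, and put $\Gamma=\exp\{7(kL)^{1/2}\}$. A *cell* is a cube $c+[0,1)^k$, identified with $c\in\mathbb Z^k$. A *link* $e$ from $c$ to $c'$ is an ordered pair of cells with $\|c-c'\|_\infty=1$. Let $U_e$ be the uniform law on their union.

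Let $\mathcal C$ be a set of cells with weights $\lambda_c\ge L^2\Gamma$, and write
$$\langle T,T'\rangle=\sum_{c\in\mathcal C}T(c)T'(c)/\lambda_c .$$
Let $P_0$ be the law of a cloud of at most $2p$ independent points, of which $M_e$ have law $U_e$. Assume that
$$M_e\ge\lambda_c/\Gamma\quad\text{for every link }e\text{ leaving a cell }c\in\mathcal C. \tag{5.2}$$

A *plan* $\omega$ selects some of the points. For each it specifies a density supported on a single cell, and a *route* of links leading to that cell from the cell which the point's own link leaves. Let $P_\omega$ be the law of the cloud when the selected points are drawn from these densities instead. Let $T_\omega(c)$ count the visits of routes to $c$, including starts and ends. The plan is *light* if its densities are at most $\Gamma$, its routes stay in $\mathcal C$, and $T_\omega(c)\le\lambda_c/\Gamma^2$ for all $c\in\mathcal C$.

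**Lemma 5.2.** *Let $\omega'$ be a random plan, and $\mathcal G$ a set of light plans with $P(\omega'\notin\mathcal G)\le\delta_1$. Suppose that, for every $\omega\in\mathcal G$,*
$$E\big[\exp\{\Gamma^3\langle T_\omega,T_{\omega'}\rangle\}\,I(\omega'\in\mathcal G)\big]\le1+\delta_2 .$$
*Then the total variation distance between $P_0$ and $EP_{\omega'}$ is at most $\{2\delta_1+\delta_2+o(1)\}^{1/2}$, where $o(1)$ depends only on $p$.*

*Proof.* We generate each cloud from a richer observation. Under $P_0$, draw independent $N_e\sim\mathrm{Bi}(M_e,\frac12)$, representing the number of points at the far end of $e$. Put
$$K_c=\sum_{e\text{ leaving }c}(M_e-N_e)+\sum_{e\text{ entering }c}N_e, \tag{5.3}$$
and list $K_c$ independent uniform points in each cell $c$.

Under a light plan, let $s_e$ points of link $e$ be selected, and let routes traverse $e$ a total of $f_e$ times. Define $N_e$ to be $f_e$ plus the number of unselected points of $e$ at its far end. Thus $N_e\sim f_e+\mathrm{Bi}(M_e-s_e,\frac12)$. The contributions of each route to (5.3) telescope, so $K_c$ is still the number of points in $c$. List those points in random order.

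Let $\mathcal E$ be the event that $|N_e-\frac12M_e|\le\frac14M_e$ for all links with $M_e\ge L^2$. Lightness gives $s_e+f_e\le2M_e/\Gamma$. Hence, by Hoeffding's inequality, $\mathcal E$ holds whp, uniformly over light plans. On $\mathcal E$ the likelihood ratio of the richer observation is
$$\ell_\omega=\prod_e\ell_e(N_e)\prod_ch_c,\qquad \ell_e(x)=2^{s_e}\binom{M_e-s_e}{x-f_e}\Big/\binom{M_e}{x}.$$
Here $h_c$ is the product of the $i_c$ densities that the plan places in $c$, averaged over their assignments to distinct positions in the list.

Let primes refer to a second light plan. Condition on the $N_e$, and let $O$ be the number of list positions common to two independent assignments in $c$. It is hypergeometric, with $E\binom Ol\le(i_ci_c'/K_c)^l/l!$. Therefore
$$E_0(h_ch_c'\mid N)\le E\,\Gamma^{O}\le\exp(\Gamma i_ci'_c/K_c). \tag{5.4}$$
On $\mathcal E$ we have $K_c\ge\lambda_c/(4\Gamma)$ for $c\in\mathcal C$.

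Next, dropping the subscript $e$,
$$\frac{\ell'(x+1)}{\ell'(x)}=\Big(1+\frac{f'-s'}{M-x}\Big)\Big(1+\frac{f'}{x-f'+1}\Big).$$
For $|x-\frac12M|\le\frac13M$ the logarithm of this ratio is at most $C(s'+f')/M$ in absolute value, with $C$ an absolute constant. Couple $N\sim\mathrm{Bi}(M,\frac12)$ and $\tilde N\sim f+\mathrm{Bi}(M-s,\frac12)$ so that $|N-\tilde N|\le s+f$. Since $E\ell'(N)\le1$,
$$E_0\big\{\ell\ell'\,I(|N-\tfrac12M|\le\tfrac14M)\big\}=E\big\{\ell'(\tilde N)\,I(|\tilde N-\tfrac12M|\le\tfrac14M)\big\}\le e^{C(s+f)(s'+f')/M}. \tag{5.5}$$
Links that do not leave a cell of $\mathcal C$ have $\ell=\ell'=1$.

Now $i_c\le T_\omega(c)$, and the sum of $s_e+f_e$ over links leaving $c$ is at most $2T_\omega(c)$. Multiplying the bounds (5.4) and (5.5) gives
$$E_0\{\ell_\omega\ell_{\omega'}I(\mathcal E)\}\le\exp\{\Gamma^3\langle T_\omega,T_{\omega'}\rangle\}.$$
Let $\bar\ell$ be the average over $\omega'$ of $\ell_{\omega'}I(\mathcal E)I(\omega'\in\mathcal G)$. Then $E_0\bar\ell\ge1-\delta_1-o(1)$ and $E_0\bar\ell^2\le1+\delta_2$. The mixture law dominates $\bar\ell\,dP_0$, so the distance is at most $E_0(1-\bar\ell)_+\le\{E_0(1-\bar\ell)^2\}^{1/2}$. ∎

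Two observations connect the lemma to Gaussian points.

First, if $u\in c$ then the $\mathrm N(u,I_k)$ density exceeds $\theta=e^{-3k}$ on $c$ and all adjacent cells. Such a point can therefore be generated as follows. With probability $\theta$ it is *released*: a link $e$ leaving $c$ is chosen uniformly, and the point is drawn from $U_e$. Otherwise it is drawn from a residual law. Suppose there are at most $p$ centres $u$, and each $c\in\mathcal C$ contains at least $\frac12\lambda_c$ of them. The released points then satisfy (5.2) whp. Indeed, there are at most $3^kp$ relevant links, and each $M_e$ is binomial with mean at least $2\lambda_c/\Gamma\ge2L^2$.

Secondly, conditional on a cell within distance $5\sqrt L$ of $u$, the $\mathrm N(u,I_k)$ density is at most $\exp\{\sqrt k(5\sqrt L+\sqrt k)\}\le\Gamma$. By (5.1), the point falls in such a cell with probability at least $1-p^{-8}$.

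The next lemma says that a large cloud can absorb a few extra points.

**Lemma 5.3.** *Conditionally on a sigma-field $\mathcal F$, consider at most $p$ base points and $q\le p$ extra points, all independent and normal with covariance $I_k$. Their centres and numbers are $\mathcal F$-measurable. Fix $\gamma>0$, and let $\mathcal C$ be a deterministic set of cells, containing $0$, with deterministic weights $\lambda_c\ge0$. Suppose that:*

(a) *$\lambda_0\ge p^\gamma$, and each $c\in\mathcal C$ is joined to $0$ by a self-avoiding route in $\mathcal C$ on which all weights are at least $\lambda_c$;*

(b) *whp each $c\in\mathcal C$ with $\lambda_c\ge p^\gamma$ contains at least $\lambda_c$ base centres;*

(c) *whp all extra points lie in cells of $\mathcal C$, and the expected number in $c$ is at most $p^{-\gamma}\max(1,\lambda_c^{1/2})$;*

(d) *$|\mathcal C|$ and $\Gamma$ are at most $p^{\gamma/5}$.*

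*Fix a link $e_0$ leaving $0$. Replacing the extra points by $q$ independent draws from $U_{e_0}$ changes the conditional law of the cloud, given $\mathcal F$, by $o_p(1)$ in total variation.*

*Proof.* Let $\mathcal C'=\{c\in\mathcal C:\lambda_c\ge p^\gamma\}$. By (c) and (d), whp all extra points fall in $\mathcal C'$. Let $T(c)$ count the extra points in $\mathcal C'$ whose route from (a) passes through $c$. Then $ET(c)\le|\mathcal C|p^{-\gamma}\lambda_c^{1/2}$. By Markov's inequality, whp
$$\sum_{c\in\mathcal C'}T(c)\lambda_c^{-1/2}\le p^{-\gamma/2}.$$
This implies $T(c)\le\lambda_c/\Gamma^2$ and $\Gamma^3\langle T,T\rangle\le p^{-2\gamma/5}$.

Release base points as above. Condition further on which are released, on their links, on the unreleased points, and on the cells of the extra points. Let $P_0$ describe the released points together with $q$ points on $e_0$. The actual configuration arises from $P_0$ by a single plan, which moves those $q$ points and whp is light. Apply Lemma 5.2 with $\mathcal C'$, and average over the extra conditioning. ∎

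### 5.3. Proof of Theorem 3.1

For (ii), Lemma 5.1 shows that whp $|N(u)^{1/2}-\{EN(u)\}^{1/2}|\le(\kappa L)^{1/2}$ for all $u$ in the grid, under either hypothesis. Choose $x$ attaining the maximum in (2.2), and let $u=\lfloor x\sqrt{2L}\rfloor$. The null mean of $N(u)$ is $p^{1-x^2+o(1)}$, and the signal increases it by $p^{S(x)+o(1)}$. Since $\Delta(r)>0$, the square root of the mean increases by a positive power of $p$.

For (i), a direct application of Lemma 5.3 would lose a small power of $p$. We first make one exact exchange of labels, which creates room for that loss.

We may assume $\sigma^2\le\frac12$ and, by appending rows of noise, $n=k=\lfloor\alpha L\rfloor$. Write $o_\alpha$ for quantities that depend only on $\alpha,\beta,\sigma$ and tend to zero with $\alpha$. Put $\varrho=1-\sigma^2$. By Condition A, $\xi_j=\eta_j+\sigma\zeta_j$, where the $\eta_j$ are $\mathrm N(0,\varrho I_k)$ and $2\kappa$-decoupled, and the $\zeta_j$ are independent standard normal vectors, independent of $\eta$.

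Write $B_j$ as a product of independent Bernoulli$(\frac12)$ and Bernoulli$(2\epsilon)$ variables, and condition on the first factors. We may then suppose that signals occur at rate $2\epsilon$ within a fixed set $\mathcal I$, where $\frac13p\le|\mathcal I|\le\frac23p$. Let $\phi$ and $f_j$ be the $\mathrm N(0,I_k)$ and $\mathrm N(\eta_j,\sigma^2I_k)$ densities, and put $F=\sum_{j\in\mathcal I}f_j$. Then $EF=|\mathcal I|\phi$.

*Step 1: Truncation.* Since $r<\rho(\beta)$ we have $x_+<1$. We can choose $x_*\in(x_+,1)$ so that
$$p\epsilon^2\int_{x_1\le x_*\sqrt{2L}}\frac{\phi(x-\nu e_1)^2}{\phi(x)}\,dx=p^{1-2\beta+2r}\,\Phi\{\sqrt{2L}(x_*-2\sqrt r)\}\to0. \tag{5.6}$$
This is immediate if $r<\beta-\frac12$. Otherwise $r>\frac14$, and the exponent $1-2\beta+2r-(2\sqrt r-x_*)^2$ tends to $x_+^2-1<0$ as $x_*\downarrow x_+$.

Define
$$\mathcal D=\big\{x:\ x_1\le x_*\sqrt{2L},\ \ |x-\nu e_1|\le\sqrt{2(1-\beta)L}+2\sqrt k\big\},$$
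$$\mathcal D'=\big\{x\in\mathcal D:\ F(x)\ge\tfrac1{12}p\phi(x),\ \ F(x-\nu e_1)\le p\phi(x-\nu e_1)\big\}.$$
By (5.1), the expected number of signal columns outside $\mathcal D$ tends to zero, and $\mathrm{vol}(\mathcal D)\le p^{o_\alpha}$. For $x\in\mathcal D$ we have $|x|^2\le2L(1+o_\alpha)$ and $p\phi(x-\nu e_1)\ge p^{\beta-o_\alpha}$.

We claim that, for small $\alpha$, $P(x\notin\mathcal D')$ is smaller than every power of $p$, uniformly in $x\in\mathcal D$. For the upper bound on $F$ this follows from Lemma 5.1, since $f_j\le\sigma^{-k}\le p^{o_\alpha}$.

For the lower bound, put $K=\sigma^{-k}e^{\varrho|x|^2/2}\phi(x)\le p^{\varrho+o_\alpha}\phi(x)$. Given $\xi_j=x$, the vector $x-\eta_j$ is normal with mean $\sigma^2x$. With conditional probability at least $\frac12$ its length is at least $\sigma^2|x|$, in which case $f_j(x)\le K$. Hence
$$E[f_j(x)I\{f_j(x)\le K\}]\ge\tfrac12\phi(x).$$
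Lemma 5.1, applied to these truncated terms, gives failure probability at most $\exp(-p^{\sigma^2-o_\alpha-o(1)})$. This proves the claim. Since $F\le p\sigma^{-k}$, the expected number of signal columns outside $\mathcal D'$ also tends to zero.

Put $h(x)=2\epsilon F(x-\nu e_1)I(x\in\mathcal D')/F(x)$. By the definition of $\mathcal D'$ and (5.6), uniformly in $\eta$,
$$h(x)\le24\epsilon\,\frac{\phi(x-\nu e_1)}{\phi(x)},\qquad\int h^2F\to0. \tag{5.7}$$

*Step 2: One exact exchange.* Given $\eta$, and independently of the $\zeta_j$, draw a Poisson process of triples $(j,x,j')\in\mathcal I\times\mathcal D'\times\mathcal I$ with intensity
$$2\epsilon f_j(x-\nu e_1)\,f_{j'}(x)/F(x).$$
The pairs $(j,x)$ have intensity $2\epsilon f_j(x-\nu e_1)$ on $\mathcal D'$. The pairs $(x,j')$ have intensity $h(x)f_{j'}(x)$. Put $m_j=\int hf_j$. The probability that some index appears twice among the triples is at most
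$$\sum_{j\in\mathcal I}(2\epsilon+m_j)^2+2\epsilon\sigma^{-k}\mathrm{vol}(\mathcal D)\le8p\epsilon^2+2\int h^2F+p^{-\beta+o_\alpha}\to0.$$

Form $V^{(1)}$ from $(\xi_1,\dots,\xi_p)$ by overwriting column $j$ with $x$, for each triple. Form $V^{(2)}$ by overwriting column $j'$ instead. If several triples compete for a column, choose one at random.

The law of $V^{(1)}$ is within $o(1)$ of the law under $H_1$. Indeed, Poisson approximation of the signal indicators costs $O(p\epsilon^2)$, and Step 1 controls the truncation.

Given $\eta$, the columns of $V^{(2)}$ are independent. For $j\in\mathcal I$, column $j$ has density $e^{-m_j}f_j+(1-e^{-m_j})hf_j/m_j$, whose $\chi^2$ divergence from $f_j$ is at most $\int h^2f_j$. By (5.7), the law of $V^{(2)}$ is within $o(1)$ of the law under $H_0$.

*Step 3: Absorbing the displaced points.* When all indices are distinct, the two clouds differ in only one respect. For each triple, the first contains $\xi_{j'}$ and the second contains $\xi_j$. Call these the extra points; if the indices are not distinct, take there to be none.

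The function $E\{f_j(x)f_j(y)\}$ is the joint density of two standard normal vectors with correlation $\varrho$. By (5.7), the mean intensities of the extra points in the two clouds are therefore at most
$$24p\epsilon\,\phi(y-\varrho\nu e_1)\qquad\text{and}\qquad2p\epsilon\,\phi(y). \tag{5.8}$$
Thus the exchange has reduced the signal strength from $r$ to $\varrho^2r$. Put $\gamma=-\frac12\Delta\{\varrho^2\rho(\beta)\}\in(0,\frac14)$, which does not depend on $r$.

For $\alpha<\sigma$, split $\sigma\zeta_j$ into two independent normal parts so that $\xi_j=\eta'_j+\alpha\zeta'_j$, with $\zeta_j'$ standard normal. Divide all points by $\alpha$, and take the columns outside $\mathcal I$ as base points. Let $\mathcal F$ be generated by $\eta$, $\eta'$, the triples, and those $\xi_j$ with $j\in\mathcal I$ that belong to no triple.

Take $\mathcal C=\{c:\alpha|c|\le6\sqrt L\}$ and $y_c=\alpha c/\sqrt{2L}$. The expected number of base centres in $c$ is at least $2\lambda_c$, where $\lambda_c=p^{1-|y_c|^2-o_\alpha}$ for a suitable $o_\alpha$. Condition (b) of Lemma 5.3 follows from Lemma 5.1. Condition (a) holds because $\lambda_c$ decreases in $|c|$.

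By (5.1) and (5.8), whp all extra points lie in $\mathcal C$. By (2.2) and (5.8), the expected number in $c$ is at most
$$p^{\frac12(1-|y_c|^2)_+-2\gamma+o_\alpha}.$$
Also, $|\mathcal C|$ and $\Gamma$ are at most $p^{o_\alpha}$. So (c) and (d) hold when $\alpha$ is small, depending only on $\beta$ and $\sigma$.

Lemma 5.3 shows that the clouds of $V^{(1)}$ and $V^{(2)}$ are both indistinguishable from the same cloud. With Step 2, this proves (i). ∎

### 5.4. Proof of Theorem 3.2

Put $k=d-1$, and drop the subscript from $s_W$, $w_W$ and $H_W$. For a set $A$, write $b(A)=\int_Ab$ and $s(A)=\int_As$. By (B4), the expected number of columns outside some ball of radius $R'=p^{o(1)}$ tends to zero, with or without signal. We need two properties of $b$.

*Monotonicity.* For a marginal density $f$, the centred column has density proportional to $\int\prod_if(x+v_i)\,dx$. By (B2), $f$ is a mixture of indicators of nested intervals. For nested intervals $(l_i,r_i)$, the corresponding integral equals
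$$\Big[\min_{i,i'}\{r_i-l_{i'}-(v_i-v_{i'})\}\Big]_+ .$$
By nesting, a term with $v_i\le v_{i'}$ is no smaller than the least of the terms with $i=i'$. Hence the integral cannot increase if every positive difference $v_i-v_{i'}$ is kept or enlarged. It follows that
$$b(xv)\ \text{ is nonincreasing in }x\ge0, \tag{5.9}$$
$$s(v)\le\epsilon b(v)\ \text{ if the rows drawn from }\Pi_Y\text{ carry the smallest entries of }v. \tag{5.10}$$

*Local comparability.* Let $\phi_1,\phi_2$ be centred spherical normal densities with variances in $[\sigma^2-L^{-2},\sigma^2]$. If $|x-y|=O(L^{-1})$ then $\phi_1(x)\le2\phi_2(y)+p^{-10}$, as is seen by treating $|x|\le L^{2/3}$ and $|x|>L^{2/3}$ separately. Let $b_0$ be the version of $b$ in which $\sigma^2$ is reduced by $L^{-2}$. Convolution gives, for such $x$ and $y$,
$$b(x)\le2b(y)+p^{-9},\qquad s(x)\le2s(y)+p^{-9},\qquad b(x)\le2b_0(y)+p^{-9}. \tag{5.11}$$

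*Proof of* (i). The mean of $N(t)$ is $m(t)=(1-\epsilon)b(t)+s(t)$. Only $p^{o(1)}$ types meet the ball, and whp the others are empty. By Lemma 5.1, whp
$$|N(t)^{1/2}-m(t)^{1/2}|\le(\kappa L)^{1/2}\quad\text{for all }t.$$
The function $m$ is invariant under permutations of rows from the same population. Hence $\mathrm{hc}_W\le2(\kappa L)^{1/2}$ whp.

Let $W'$ denote the other population, and put $D=\max_t|m(t)^{1/2}-m(\pi_{W'}t)^{1/2}|$. It suffices to show that $D$ exceeds a positive power of $p$. The within-population permutations and $\pi_{W'}$ generate all permutations, so
$$|m(t)^{1/2}-m(\pi t)^{1/2}|\le d!\,D\quad\text{for all }t\text{ and }\pi. \tag{5.12}$$

Types have diameter $O(L^{-1})$. Those outside the ball, and those on which $s$ averages less than $p^{-8}$, contribute $o(1)$ to $H$. On each remaining type, (5.11) shows that $s$ and $b+s$ vary by bounded factors. Some type $t$ therefore has
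$$s(t)^2/\{b(t)+s(t)\}\ge p^{\delta-o(1)}.$$
Choose $\pi$ so that, in $\pi t$, the rows drawn from $\Pi_Y$ carry the smallest entries. By (5.10) and the permutation symmetry of $b$, we have $m(\pi t)\le b(t)$. Consequently
$$m(t)^{1/2}-m(\pi t)^{1/2}\ge\frac{s(t)}{2\{b(t)+s(t)\}^{1/2}}-\epsilon p^{1/2}\ge p^{\delta/2-o(1)}.$$
Together with (5.12), this proves (i).

*Proof of* (ii). Choose $\gamma>0$ with $4\gamma\le\delta$ and $2\gamma\le\beta-\frac12$. Split off from each centred column an independent normal part with variance $L^{-2}$ in each direction, and multiply all columns by $L$. Let $\mathcal F$ be generated by everything except those parts. Columns with $B_j=0$ are the base points, and the others are the extra points. We use the same division when $\mu_Y=\mu_X$.

Let $\mathcal C$ be a cubical block of $p^{o(1)}$ cells covering the rescaled ball. Put $\lambda_c=\frac18L^{-k}\sup b$, the supremum being over the closure of $c$ in the original scale. Then $b(c)\le8\lambda_c$, and condition (d) of Lemma 5.3 holds.

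To check (a), join a point attaining the supremum to the origin by a segment, and use cells of $\mathcal C$ whose closures meet it. By (5.9) their weights are at least $\lambda_c$. Also $\lambda_0$ is the largest weight, so $\lambda_0\ge p^{1-o(1)}$. Condition (b) follows from the last inequality in (5.11) and Lemma 5.1.

For (c), the Cauchy–Schwarz inequality gives $s(c)^2\le H\{b(c)+s(c)\}$. With signal, the expected number of extra points in $c$ is therefore
$$s(c)\le H+(8H\lambda_c)^{1/2}.$$
Without signal it is $\epsilon b(c)\le\epsilon(8p\lambda_c)^{1/2}$. Both are at most $p^{-\gamma}\max(1,\lambda_c^{1/2})$.

By Lemma 5.3, the clouds with and without signal are indistinguishable from the same cloud. ∎

## REFERENCES

ARIAS-CASTRO, E. AND WANG, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST* **26**, 71–94.

BAI, Z. AND HSING, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131**, 528–552.

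BALLE, B., BELL, J., GASCÓN, A. AND NISSIM, K. (2019). The privacy blanket of the shuffle model. In: *Advances in Cryptology, CRYPTO 2019*. Springer.

BENJAMINI, I., PEMANTLE, R. AND PERES, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26**, 1198–1211.

CAI, T.T. AND WU, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60**, 2217–2232.

CHEN, S.X., LI, J. AND ZHONG, P.-S. (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.

CHEN, W.-K., DAFNIS, N. AND PAOURIS, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643–689.

DELAIGLE, A. AND HALL, P. (2009). Higher criticism in the context of unknown distribution, non-independence and classification. In: *Perspectives in Mathematical Sciences I*. World Scientific.

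DELAIGLE, A., HALL, P. AND JIN, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. *J. Roy. Statist. Soc.* Ser. B **73**, 283–301.

DONOHO, D.L. AND JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

FAN, Y., JIN, J. AND YAO, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41**, 2537–2571.

GONG, S., WU, Y. AND XU, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

HÄGGSTRÖM, O. AND MOSSEL, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* **26**, 1212–1231.

HALL, P. AND JIN, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686–1732.

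HALL, P., PITTELKOW, Y. AND GHOSH, M. (2008). Theoretical measures of relative performance of classifiers for high dimensional data with small sample sizes. *J. Roy. Statist. Soc.* Ser. B **70**, 159–173.

HAN, Y. AND NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HANNAN, J.F. AND ROBBINS, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26**, 37–51.

INGSTER, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

INGSTER, Yu. I., POUET, C. AND TSYBAKOV, A.B. (2009). Sparse classification boundaries. arXiv:0903.4807.

KOTEKAL, S. AND GAO, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

PERES, Y. AND SLY, A. (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

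ZHONG, P.-S., CHEN, S.X. AND XU, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *Ann. Statist.* **41**, 2820–2851.

## APPENDIX

We shall use the following fact. On $[0,x_+]$ the function $2S(x)+x^2$ has maximum $2(1-\beta)+2r$ if $r<1-\beta$, and maximum $x_+^2$ otherwise. For $r>0$, this maximum is below or above $1-2\tau$ according as $r$ is below or above $\rho_\tau(\beta)$.

### A.1. Proof of Theorem 3.3(i)

There may now be polynomially many cells. We use the full strength of Lemma 5.2, averaging over both the signal locations and the routes.

*Step 1: Reductions.* Append a noise row if necessary, so that columns have dimension $k=\max(n,2)$. This replaces $a$ by $\max(a,2\tau)$ and leaves $\rho^*$ unchanged. Replace $\sigma$ by $\sigma k/L$, which preserves (A2), $\tau$ and $a$. Thus we may assume $a\ge2\tau$ and $\sigma\to0$. Note that $\Gamma$ and $1/\theta$ are $p^{o(1)}$.

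Since $r<\rho^*$, there is $\gamma>0$ such that, for $0\le x\le x_++\gamma$,
$$1-x^2-a\ge6\gamma,\qquad1-x^2-2\tau-2S(x)\ge6\gamma,\qquad1-x^2-2\tau-S(x)\ge6\gamma. \tag{A.1}$$
The third inequality follows from the first two and $a\ge2\tau$.

Divide the columns by $\sigma$, so that under $H_1$ they equal $u_j+\zeta_j+B_j(\nu/\sigma)e_1$. Here the $u_j$ are $2\kappa$-decoupled and the $\zeta_j$ are independent standard normal vectors. Put $y_c=\sigma c/\sqrt{2L}$. Uniformly over bounded $y_c$,
$$\lambda_c\equiv pP(u_1\in c)=p^{1-a-|y_c|^2+o(1)}. \tag{A.2}$$

Let $D_c$ be the distance from $y_c$ to the segment $[0,\sqrt r\,e_1]$. Put $x_c=D_c+\sqrt r\ge|y_c|$ and $\mathcal C=\{c:x_c\le x_++\gamma\}$. By (5.1), $|\mathcal C|\le p^{a+o(1)}$. By (A.1), $\lambda_c\ge p^{5\gamma}$ on $\mathcal C$. Lemma 5.1 shows that whp each $c\in\mathcal C$ contains at least $\frac12\lambda_c$ of the $u_j$.

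*Step 2: Routes.* Let $m=\lfloor\nu/\sigma\rfloor=p^{\tau+o(1)}$ and $J=\lceil L\rceil$, so that $2^J>m$. With $U_{l,i}$ independent and uniform on $[0,1]$, put
$$h_s=\Big\lfloor J^{-2}\sum_{i=0}^{s-1}\sum_{l=0}^{J-1}U_{l,\lfloor i/2^l\rfloor}\Big\rfloor .$$
The increments of $h_s$ are $0$ or $1$, and $h_s\le s/J$. Let $\mathcal H_s$ be generated by the variables appearing in $h_s$.

For $s<s'\le m$, the interval $[s,s')$ contains an aligned dyadic block of length at least $(s'-s)/4$. The uniform variable attached to that block does not appear in $h_s$. Conditioning on all the other variables gives
$$\max_zP(h_{s'}=z\mid\mathcal H_s)\le4J^2/(s'-s). \tag{A.3}$$

Give each $j$ an independent copy of $h$, and let $c_j$ be the cell of $u_j$. The first leg of route $j$ is
$$c_j+se_1+h_{\min(s,m-s)}e_2,\qquad0\le s\le m.$$
The second leg follows a prescribed shortest, coordinatewise monotone path from $c_j+me_1$ to the cell of $u_j+\zeta_j+(\nu/\sigma)e_1$.

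Call $j$ *regular* if $|y_{c_j}|\le\sqrt{1-\beta}+\frac12\gamma$ and its final cell is within $5\sqrt L$ of $u_j+(\nu/\sigma)e_1$. By (5.1), whp all signals are regular. A regular second leg has $O(\sqrt L)$ cells, all within $O(\sqrt L)$ of its start. On the $y$ scale, a regular route stays within $o(1)$ of $y_{c_j}+[0,\sqrt r\,e_1]$, and so lies in $\mathcal C$.

Let $t_j(c)$ count the visits of route $j$ to $c$ if $j$ is regular, and put $t_j=0$ otherwise. Write
$$T=\sum_jB_jt_j,\qquad \bar t_j=E(t_j\mid u_j),\qquad \bar T=\epsilon\sum_j\bar t_j .$$

*Step 3: Energy.* Given $h$, a visit to $c$ confines $c_j$ to $m+p^{o(1)}$ possible cells, each with $|y|\ge D_c-o(1)$. By (A.2),
$$ET(c)\le p^{S(x_c)+\tau-a+o(1)}.$$
A *line* is a set of cells of $\mathcal C$ obtained by fixing all coordinates but the second. It has at most $p^{\tau+o(1)}$ members. The second and third inequalities in (A.1) now give
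$$\langle ET,ET\rangle\le p^{-5\gamma},\qquad\sum_{c\in\Lambda}ET(c)/\lambda_c\le p^{-5\gamma}\quad\text{for each line }\Lambda.$$
A single route contributes $O(\sqrt L\,p^{-5\gamma})$ to $\sum_{c\in\Lambda}T(c)/\lambda_c$. By Lemma 5.1 and a union bound, whp
$$\sum_{c\in\Lambda}T(c)/\lambda_c\le p^{-4\gamma}\quad\text{for every line }\Lambda. \tag{A.4}$$

By (A.3) with $s=0$, we have $\sum_c\bar t_j(c)^2=O(L^3)$. The variance bound in Lemma 5.1 yields
$$E\langle T,\bar T\rangle=E\langle\bar T,\bar T\rangle\le\langle ET,ET\rangle+2\kappa\epsilon^2\sum_jE\langle\bar t_j,\bar t_j\rangle\le2p^{-5\gamma}.$$
Hence whp
$$\langle T,\bar T\rangle\le p^{-4\gamma}. \tag{A.5}$$

*Step 4: An exponential moment.* Fix $u_1,\dots,u_p$ and a function $T\ge0$ satisfying (A.4). Let $t'_j$ be a fresh copy of $t_j$, given $u_j$. We show that
$$E\big(e^{\Gamma^3\langle T,t_j'\rangle}-1\big)\le2\Gamma^3\langle T,\bar t_j\rangle. \tag{A.6}$$
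We may suppose that $c_j$ meets the requirement for regularity, since otherwise both sides vanish.

The first leg contributes $A_1=\sum_{0\le s\le m/2}\psi_s(h_s)$ to the exponent, where the terms for $s$ and $m-s$ have been combined. By (A.4), $\sum_z\psi_s(z)\le2\Gamma^3p^{-4\gamma}$. Then (A.3) gives
$$E\Big\{\sum_{s'\ge s}\psi_{s'}(h_{s'})\,\Big|\,\mathcal H_s\Big\}\le\vartheta,\qquad\vartheta=O(L^3\Gamma^3p^{-4\gamma})\to0.$$
Expand $A_1^i$ over ordered times and condition successively, as in Khas'minskii's lemma. This gives $EA_1^i\le i!\,\vartheta^{i-1}EA_1$, and so $E(e^{A_1}-1)\le EA_1/(1-\vartheta)$.

By (A.4), a regular second leg contributes $A_2=o(1)$, uniformly. Both $A_2$ and the event of regularity are independent of $A_1$. The identity $e^{A_1+A_2}-1=e^{A_2}(e^{A_1}-1)+(e^{A_2}-1)$ now gives (A.6).

*Step 5: Conclusion.* Under $H_0$, release points as in section 5.2. Under $H_1$, do the same for the points without signal. In addition, declare every signal point released, and assign it a uniformly chosen link leaving $c_j$. Let $\mathcal F$ record the $u_j$, the released indices and their links, and the unreleased points.

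The laws of this record under $H_0$ and $H_1$ differ only in the release probability, which is $\theta$ or $\theta+\epsilon(1-\theta)$. Their total variation distance is $O\{(p\epsilon^2/\theta)^{1/2}\}=o(1)$. Under both, (5.2) holds whp.

Given $\mathcal F$, the released cloud has law $P_0$ under $H_0$. Under $H_1$, released indices are signals independently, each with probability at most $\epsilon/\theta$. The released cloud then has law $EP_{\omega'}$, where the plan consists of the signals, their routes, and their normal densities conditioned on their final cells.

Let $\mathcal G$ consist of the plans for which all signals are regular and (A.4) and (A.5) hold. These plans are light, and $P(\omega'\notin\mathcal G\mid\mathcal F)\to0$ in probability. For $\omega\in\mathcal G$, (A.5) and (A.6) give
$$E\big[e^{\Gamma^3\langle T_\omega,T_{\omega'}\rangle}I(\omega'\in\mathcal G)\mid\mathcal F\big]\le\exp\big(2\Gamma^3\theta^{-1}\langle T_\omega,\bar T\rangle\big)\le\exp\big(p^{-4\gamma+o(1)}\big).$$
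Lemma 5.2 completes the proof. ∎

### A.2. Proof of Theorem 3.3(ii)

Let $j^*$ be the partner of $j$, so that $\xi_j+\xi_{j^*}$ is $\mathrm N(0,2\sigma^2I_n)$. Since $r>\rho^*$, there is $x\in(0,x_+)$ such that
$$2S(x)>1-x^2-2\tau\qquad\text{or}\qquad x^2>1-a.$$
In either case $S(x)>0$. Put $u=x\sqrt{2L}$.

In the first case, let $g(z)=\mathrm{sign}(z)\min\{(|z|-u)_+,1\}$ and $Q=\sum_jg(V_{j1})$. The function $g$ is odd, nondecreasing and 1-Lipschitz. Therefore
$$|g(\xi_{j1})+g(\xi_{j^*1})|\le|\xi_{j1}+\xi_{j^*1}|\;I\{\max(|\xi_{j1}|,|\xi_{j^*1}|)>u\}.$$
Truncating $|\xi_{j1}+\xi_{j^*1}|$ at $\sigma L$ shows that, under $H_0$, $Q$ has mean zero and variance at most $p^{1-2\tau-x^2+o(1)}$.

Adding the signal increases $Q$ by at least the number of $j$ with $B_j=1$ and $u+1-\nu\le\xi_{j1}\le u$. By Lemma 5.1, that number is $p^{S(x)+o(1)}$ whp. Rejecting when $Q>p^{S(x)-\delta}$, for a small fixed $\delta>0$, gives a consistent test.

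In the second case we may assume $a>0$, since otherwise the first case applies. Then $\sigma\to0$, by (C1). Reject if, for some $j$ with $V_{j1}>u$, no other column lies within $8\sigma\sqrt L$ of $-V_j$. By (5.1), whp $|\xi_j+\xi_{j^*}|\le8\sigma\sqrt L$ for all $j$, so the size tends to zero.

Under $H_1$, whp some signal column has $V_{j1}>u$. Condition on the first pair containing such a column. Its partner is whp at distance at least $\nu-8\sigma\sqrt L>8\sigma\sqrt L$ from $-V_j$. The conditioning at most doubles the density of any column in another pair.

By (5.1), the ball about $-V_j$ has volume at most $p^{-a+o(1)}$. Its points have first coordinate at most $-u+8\sigma\sqrt L$, so every column density on it is at most $p^{-x^2+o(1)}$. The expected number of columns from other pairs in the ball is thus at most $p^{1-a-x^2+o(1)}\to0$. Hence the test rejects whp. ∎
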